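# Finite Width in Random Feature Classification: An Exact Law and the Limits of "Wider Is Better"

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of Gaussian random features, called the width, affects a linear classifier trained on them. In ridge regression with a tuned penalty, more features are known to help. Numerical studies on Gaussian data suggest the same for max-margin classification and logistic regression. We ask whether this is a general law.

Our answer has two parts. First, we find the exact distribution of the max-margin classifier at every width and on every data set. Maximizing the margin over a ball of squared radius $s$ around a Gaussian initialization gives exactly the same law as using a random number $N\approx s$ of features. Each fixed width is recovered through an explicit Poisson likelihood ratio. Second, we use this identity to answer the question negatively. On a four-component Gaussian mixture, the limiting test error can increase strictly at every width past the separability threshold, and we locate the phase boundaries exactly. Tuning the penalty does not restore monotonicity. For the logistic, exponential, hinge or squared hinge loss and any $\varepsilon>0$, some Gaussian mixture has optimally tuned error at most $\varepsilon$ at a small width and at least $1-\varepsilon$ at all large widths.

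## 1 Introduction

A random feature model (Rahimi and Recht, 2007) passes the input through a frozen random layer and trains a linear head. Its width can be varied while the data and the limiting kernel stay fixed. This makes it a standard setting for studying why overparametrized models generalize (Belkin et al., 2019).

### 1.1 Width in least squares

For the square loss, the role of width is well understood. On an arbitrary data set, using finitely many Gaussian features approximately amounts to increasing the ridge penalty and adding centered noise to the predictor (Jacot et al., 2020; LeJeune et al., 2024). A wider model can imitate the extra penalty with less noise.

Accordingly, the optimally tuned risk decreases with width. Nakkiran et al. (2021) prove this for isotropic data and ask how far such monotonicity extends beyond ridge regression. Simon et al. (2024) obtain it for every spectrum and target, under a Gaussian universality ansatz.

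### 1.2 Random features with a classification loss

**Features.** The data are $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ for $i\le n$. The width-$N$ features of $x$ are $Sx$, where $S\in\mathbb R^{N\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the data. The vector $x$ may be the output of any fixed feature map.

**Max-margin classifier.** Put $a_i=y_ix_i$ and $M(w)=\min_i\langle a_i,w\rangle$, and consider
$$\max_{\|\theta\|\le1}\ M(S^\top\theta).\tag{1}$$
If the maximum is positive, the maximizer $\hat\theta$ is unique, and we set $\hat w_N=S^\top\hat\theta$. This is the classifier selected by gradient descent on the logistic loss (Soudry et al., 2018). Otherwise the features are not separable and we set $\hat w_N=0$. We also set $\hat w_0=0$.

**Regularized classifier.** For a convex loss $\ell$ and $\lambda>0$, let $\hat w_{N,\lambda}=S^\top\hat\theta_\lambda$, where
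$$\hat\theta_\lambda=\arg\min_\theta\ \sum_{i=1}^n\ell(\langle\theta,Sa_i\rangle)+\frac\lambda2\|\theta\|^2.\tag{2}$$

**Test error.** For a fresh pair $(x,y)$, let $\mathrm{Err}(w)=\mathbb P(y\langle w,x\rangle<0)+\frac12\mathbb P(\langle w,x\rangle=0)$.

### 1.3 Does a classifier benefit from more features?

Montanari et al. (2019) compute the limiting error of the max-margin random feature classifier on Gaussian inputs, and observe that it decreases with the width. Gerace et al. (2020) report similar behavior for optimally regularized logistic regression. Both analyses are tied to a particular data model. The least-squares argument does not carry over, because (1) and (2) have no closed form. Two questions remain.

**Q1:** *What exactly does finite width do to a classifier on an arbitrary data set?*

**Q2:** *Is a wider classifier always better, either past the separability threshold or after optimal tuning of $\lambda$?*

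### 1.4 Our contributions

1. We answer Q1 by an identity in distribution between finite width and random initialization (Theorem 3.1). It holds for all $n$, $p$ and $N$, with no assumption on the data and no error term. Its mixture form extends to every convex loss. Earlier sharp results for classification are asymptotic and model-specific, or concern only separability and the optimal value.
2. We answer both parts of Q2 negatively. Theorem 4.2 gives the complete phase diagram of a simple mixture, including a phase in which the error increases throughout the separable range. Theorem 5.1 shows that optimally tuned error can rise from nearly zero to nearly one.

### 1.5 Paper organization

Section 2 explains the mechanism informally. Section 3 states the exact law. Section 4 applies it to Gaussian mixtures, and Section 5 treats optimal regularization. Section 6 discusses earlier work and the scope of the results. The appendices contain all proofs.

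### 1.6 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $P_V$ is the orthogonal projector onto $V$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $u_+=\max(u,0)$. For $Z\sim\mathcal N(0,1)$, let
$$\Psi(u)=\mathbb E(u+Z)_+=u\Phi(u)+\phi(u),\qquad Q(u)=\mathbb E(u+Z)_+^2 .$$
Then $Q'=2\Psi$ and $\Psi'=\Phi$. Finally, $\mathrm{Poi}(j;\mu)=e^{-\mu}\mu^j/j!$ for integers $j\ge0$, and $\mathrm{Poi}(j;\mu)=0$ for $j<0$.

## 2 A simple example and heuristic explanations

This section is for intuition and is not used in the proofs. Consider two Gaussian clusters in high dimension. Suppose a fraction $\eta$ of the examples are mislabeled, and that these are $H$ times shorter than the others.

**Narrow models ignore lengths.** Just past the separability threshold, the margin is nearly zero. The constraints $\langle a_i,w\rangle\ge0$ are unchanged when an example is rescaled. The clean majority therefore determines the sign of $w$ along the signal direction.

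**Wide models favor short examples.** At large width the classifier seeks a large margin. A short example must be pushed $H$ times further to reach it, so it pulls on the signal coordinate roughly $H$ times harder. If $\eta H>1-\eta$, the mislabeled examples win.

Width can thus expand or shrink the signal coordinate of the classifier. To make this precise, we need to know which constraints are active at a given width.

## 3 Finite width acts as a random initialization

### 3.1 The comparison model

Let $g\sim\mathcal N(0,I_p)$ and $s>0$. Without using random features, consider
$$\max_{\|w-g\|^2\le s}\ M(w).\tag{3}$$
Here $g$ plays the role of an initialization, and $\sqrt s$ is the distance that training may travel. Let $\tilde w_s$ be the maximizer if the maximum is positive, and $0$ otherwise.

A positive maximum has a unique maximizer in both (1) and (3). Indeed, the midpoint of two maximizers would be interior to the ball, and scaling it up would increase $M$.

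Define weights on the widths by
$$q_s(0)=1-\Phi(\sqrt s),\qquad q_s(N)=\frac{s^{(N-1)/2}e^{-s/2}}{2^{(N+1)/2}\,\Gamma(\frac{N+1}2)}\quad(N\ge1).$$
They sum to one, as the proof will show, and for large $s$ they concentrate on $N=s+O(\sqrt s)$. Let $k(w)$ be the dimension of the span of the support vectors $\{a_i:\langle a_i,w\rangle=M(w)\}$.

### 3.2 The exact law

**Theorem 3.1 (width–initialization identity).** *Fix any $a_1,\dots,a_n\in\mathbb R^p$ and $s>0$.*

1. *For every $N\ge1$ and every Borel set $E\subseteq\mathbb R^p\setminus\{0\}$,*
$$q_s(N)\,\mathbb P(\hat w_N\in E)=\mathbb E\Big[\mathbf 1\{\tilde w_s\in E\}\ \mathrm{Poi}\big(N-k(\tilde w_s);\ \langle\tilde w_s,\tilde w_s-g\rangle\big)\Big].$$
2. *For every Borel set $E\subseteq\mathbb R^p$,*
$$\mathbb P(\tilde w_s\in E)=\sum_{N\ge0}q_s(N)\,\mathbb P(\hat w_N\in E).$$

The proof is in Appendix A.1.

The weights $q_s$ do not depend on the data. Hence, for every joint distribution of training and test data,
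$$\mathbb E\,\mathrm{Err}(\tilde w_s)=\sum_{N\ge0}q_s(N)\,\mathbb E\,\mathrm{Err}(\hat w_N).$$
The theorem also controls each fixed width.

**Corollary 3.2 (transfer of arbitrary events).** *For every $N\ge1$ and every Borel set $E\subseteq\mathbb R^p$,*
$$\mathbb P(\hat w_N\in E)\le\sqrt{4\pi N}\ \mathbb P(\tilde w_N\in E).$$
*If $N>n$, the factor can be replaced by $\sqrt{2N/(N-n)}$, which is at most $2$ for $N\ge2n$.*

The proof is in Appendix A.2.

Gaussian comparison inequalities locate an optimizer by showing that a given set has a strictly worse objective value. Corollary 3.2 needs no such gap. The event may concern the prediction at a single test point, or the identity of the support vectors.

### 3.3 Extension to convex losses

Let $\mathcal W\subset\mathbb R^p$ be nonempty, closed and convex, with $0\notin\mathcal W$. Define two classifiers, each set to $0$ if its problem is infeasible:

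- $\hat w_N^{\mathcal W}=S^\top\theta$, where $\theta$ has minimum norm subject to $S^\top\theta\in\mathcal W$;
- $\tilde w_s^{\mathcal W}=\sigma w$, where $(\sigma,w)$ minimizes $\sigma>0$ subject to $\sigma w\in\mathcal W$ and $\|w-g\|^2\le s$.

**Proposition 3.3.** *Part 2 of Theorem 3.1 holds for $\hat w_N^{\mathcal W}$ and $\tilde w_s^{\mathcal W}$.*

The proof is in Appendix A.3.

As $\mathcal W$ ranges over the sublevel sets of a convex training loss, the classifiers $\hat w_N^{\mathcal W}$ cover the nonzero solutions of (2). So the identity holds along the whole regularization path, indexed by the training loss.

## 4 Effect of width on generalization

### 4.1 Gaussian mixtures with unequal scales

Let $(t,\nu)\in\mathbb R^J\times(0,\infty)$ have a fixed, finitely supported law. Independently, draw $y$ uniformly from $\{\pm1\}$ and $\xi\sim\mathcal N(0,I_d/d)$. The input is
$$x=\nu\,(\rho_n\,y\,t,\ \xi)\in\mathbb R^{J+d}.\tag{4}$$
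This is a finite Gaussian mixture with signal amplitude $\rho_n>0$ and component scales $\nu$. Training and test examples are i.i.d. We assume that the signal alone does not separate the classes:
$$\mathbb P(\langle m,t\rangle<0)>0\quad\text{for every }m\ne0.\tag{5}$$
We take $n\to\infty$ with
$$d/n\to\infty,\qquad (n\rho_n^2)^{-1}\to r\in[0,\infty).$$
The data distribution never depends on the width.

### 4.2 Limiting test error

For $b\ge0$ and $m\in\mathbb R^J$, let
$$D(b,m)=\mathbb E\,Q\big(b/\nu-\langle m,t\rangle\big)+r\|m\|^2 .$$
Appendix B.1 shows that this function has a unique minimizer $m(b)$ in $m$, which is smooth in $b$. It also shows that $D(b,m(b))$ increases strictly from $\psi^*:=D(0,m(0))$ to infinity. For $\psi>\psi^*$, let $b_\psi$ solve $D(b,m(b))=\psi$.

**Theorem 4.1.** *Suppose $N/n\to\psi\in(0,\infty)$.*

1. *If $\psi<\psi^*$, the features are not separable, with probability tending to one.*
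2. *If $\psi>\psi^*$, then in probability $M(\hat w_N)\to b_\psi$ and*
$$\mathrm{Err}(\hat w_N)\to\mathcal E(\psi):=\mathbb E\,\Phi\big(-\langle m(b_\psi),t\rangle\big).$$

The proof is in Appendix B.1.

### 4.3 A sharp phase transition

We return to the example of Section 2. Take $J=1$ and $\rho_n=1$, so that $r=0$. For $\eta\in(0,\frac12)$ and $H>0$, let
$$(t,\nu)=\begin{cases}(1,\ 1)&\text{with probability }1-\eta,\\(-1,\ 1/H)&\text{with probability }\eta.\end{cases}\tag{6}$$
Put $K=(1-\eta)/\eta$, and let $m_0>0$ solve $\Psi(m_0)=K\Psi(-m_0)$. Define
$$H_*=K\,\frac{\Phi(-m_0)}{\Phi(m_0)},\qquad \mathcal E_0(\eta)=\eta+(1-2\eta)\Phi(-m_0).$$

**Theorem 4.2 (phase transition in the effect of width).** *In model (6), $1<H_*<K$. For every $H$, the error $\mathcal E(\psi)$ tends to $\mathcal E_0(\eta)$ as $\psi\downarrow\psi^*$, and $\mathcal E_0(\eta)\to0$ as $\eta\to0$. On $(\psi^*,\infty)$ there are three regimes.*

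1. *If $H\le H_*$, then $\mathcal E$ decreases strictly to $\eta$.*
2. *If $H_*<H<K$, then $\mathcal E$ increases strictly to a single peak and then decreases strictly to $\eta$.*
3. *If $H\ge K$, then $\mathcal E$ increases strictly at every width. Its limit is $1-\eta$ if $H>K$, and $\frac12$ if $H=K$.*

The proof is in Appendix B.2.

For example, with $\eta=0.01$ and $H=100$, widening the model raises the limiting error from about $0.05$ to $0.99$.

*Remark (equal input norms).* The inputs need not have different norms. Fix $R$ with $R^2>2\max\nu^2$. Replace $t$ in (6) by $(t,\pm\sqrt{R^2/\nu^2-2})$, with an independent fair sign. Then (5) still holds and $\|x\|\to R$ in every component. By symmetry and uniqueness, the new coordinate of $m(b)$ is zero, so $\mathcal E$ is unchanged.

## 5 Extensions to optimally tuned regularization

A ridge penalty reduces the influence of short examples, so one might expect tuning to remove the effect. We show that it does not in general.

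Call $\ell:\mathbb R\to[0,\infty)$ a *margin loss* if it is convex and nonincreasing, $\ell(0)>0$, and one of the following holds:

- $\ell$ vanishes somewhere;
- $\ell$ is positive and $\ell(cu)/\ell(u)\to0$ as $u\to\infty$, for every $c>1$.

These are the tail conditions of Rosset et al. (2003). The logistic, exponential, hinge and squared hinge losses all qualify.

**Theorem 5.1 (tuning does not make wider better).** *Let $\ell$ be a margin loss and $\varepsilon\in(0,\frac12)$. There are a mixture of the form (4) and constants $0<\psi_0<\psi_1$ such that, whenever $d/n\to\infty$, each of the following holds with probability tending to one.*

1. *At width $N=\lfloor\psi_0n\rfloor$, we have $\inf_{\lambda>0}\mathrm{Err}(\hat w_{N,\lambda})\le\varepsilon$.*
2. *Along any sequence of widths $N\ge\psi_1n$, we have $\inf_{\lambda>0}\mathrm{Err}(\hat w_{N,\lambda})\ge1-\varepsilon$. The same holds for the infinite-width model, which is (2) with $S=I_p$.*

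The proof is in Appendix C.

The infimum is taken after the data and features are drawn. The lower bound therefore applies to cross-validation and to oracle tuning.

The construction uses many subpopulations at widely separated scales. Each contains a few mislabeled examples, some shorter and some longer than its clean ones. In a wide model, the short ones dominate when $\lambda$ is small and the long ones dominate when $\lambda$ is large. A single value of $\lambda$ can serve at most one subpopulation. A narrow model is nearly insensitive to scale and serves all of them.

## 6 Discussion and related work

### 6.1 Connections to empirical phenomena

**Initialization variance.** The benefit of width is often attributed to smaller fluctuations from the random weights (Geiger et al., 2020). Theorem 3.1 makes the link between width and initialization exact. Theorem 4.2 shows that, under inequality constraints, this randomness also shifts the signal coordinate, and the shift can help.

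**When overparametrization hurts.** Sagawa et al. (2020) find that larger models can have higher worst-group error while their average error improves. Here the average error itself increases. The error also increases with the dimension in the isotropic example of Montanari et al. (2019), but there the data distribution changes with the dimension.

**Scope.** Our results concern binary classification with Gaussian features. We do not prove them for ReLU features or trained hidden layers. The negative results use components with unequal noise scales, so they do not contradict the monotone curves observed for Gaussian inputs. The constants in Theorem 5.1 are not optimized.

### 6.2 Related work

**Random projections and margins.** Arriaga and Vempala (2006) and Balcan et al. (2006) show that projection approximately preserves a large margin. Dey and Xu (2026) bound the effect of projection on the optimal values of constrained convex programs. Bandeira et al. (2017) study when projected classes stay separable.

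**Integral geometry.** For the single event $E=\mathbb R^p\setminus\{0\}$, part 2 of Theorem 3.1 follows from the conic Crofton and Steiner formulas (Amelunxen et al., 2014; McCoy and Tropp, 2014). Our decomposition by active constraints is standard in that literature. Amelunxen and Bürgisser (2015) use local kinematic formulas to describe the solutions of random conic programs with linear objectives. To our knowledge, the identity between the full laws of (1) and (3), and the Poisson likelihood ratio, are new.

**Precise asymptotics.** Problem (3) is essentially the auxiliary problem that Gaussian comparison associates with (1) (Gordon, 1988; Thrampoulidis et al., 2015). Limits resembling Theorem 4.1 are known for Gaussian inputs and mixtures (Montanari et al., 2019; Loureiro et al., 2021), and Montanari et al. (2023) prove universality for nonlinear features. We use Theorem 4.1 as a step toward the negative results. Gui et al. (2023) prove that a fixed linear map expanding the signal direction lowers the max-margin error. Like theirs, our monotonicity proof differentiates the limiting stationarity equations.

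**Label noise.** Convex losses are known to be fragile under label noise (Long and Servedio, 2010). The new point in Theorem 5.1 is that the same loss succeeds on the same data with fewer features.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Both classifiers take values in $\{M>0\}\cup\{0\}$. For nonempty $I\subseteq[n]$, let $\mathcal A_I$ be the set of $w$ with $M(w)>0$ for which the minimum is attained exactly on $I$. These sets partition $\{M>0\}$. It suffices to prove part 1 when $E\subseteq\mathcal A_I$ and $\mathcal A_I\neq\emptyset$.

**Step 1: coordinates and optimality conditions.** Let $V$ be the span of $\{a_i\}_{i\in I}$, let $\mathcal C$ be their conic hull, and put $k=\dim V\ge1$. Since $\mathcal A_I$ is nonempty, a unique vector of $V$ has inner product one with every $a_i$, $i\in I$. Let $e$ be its unit direction and $V_1=V\cap e^\perp$. Then:

- every $w\in\mathcal A_I$ has the form $ze+\omega$ with $z>0$ and $\omega\in V^\perp$;
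- every nonzero $v\in\mathcal C$ satisfies $\langle v,e\rangle>0$.

At $w\in\mathcal A_I$, the supergradients of $M$ form the convex hull of $\{a_i\}_{i\in I}$. Each has inner product $M(w)>0$ with $w$. The first-order conditions, which are necessary and sufficient, are therefore as follows.

- A point $\theta$ with $S^\top\theta\in\mathcal A_I$ solves (1) if and only if $\|\theta\|=1$ and $\theta\in S\mathcal C$.
- A point $w\in\mathcal A_I$ solves (3) if and only if $\|w-g\|^2=s$ and $w-g\in\mathcal C$.

We will express both events through the same set
$$\Omega=\{(h,z,\omega)\in V_1\times(0,\infty)\times V^\perp:\ e+h\in\mathcal C,\ ze+\omega\in E\}.$$
Let $\phi_\perp$ be the standard Gaussian density on $V^\perp$. On a zero-dimensional space, Lebesgue measure means the unit point mass.

**Step 2: the finite-width classifier.** Put $S_0=Se$, and let $S_1$ and $S_2$ be the restrictions of $S$ to $V_1$ and $V^\perp$. These three blocks are independent standard Gaussian arrays.

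If $\hat w_N\in\mathcal A_I$, then $S_1^\top\hat\theta=0$. When $k>N$, this almost surely forces $\hat\theta=0$, which is impossible. Both sides of part 1 then vanish.

Suppose $k\le N$, and define
$$h=-(S_1^\top S_1)^{-1}S_1^\top S_0,\qquad z=\|S_0+S_1h\|,\qquad \theta=\frac{S_0+S_1h}{z},\qquad\omega=S_2^\top\theta .$$
The vector $S_0+S_1h$ is the residual from regressing $S_0$ on $S_1$. Hence $S^\top\theta=ze+\omega$.

If $\hat w_N\in\mathcal A_I$, Step 1 shows that $\hat\theta$ is a positive multiple of $S(e+h')$ for some $h'\in V_1$ with $e+h'\in\mathcal C$. The equation $S_1^\top\hat\theta=0$ gives $h'=h$, and so $\hat\theta=\theta$. Conversely, if $(h,z,\omega)\in\Omega$, then $\theta$ satisfies the optimality condition. Up to a null set,
$$\{\hat w_N\in E\}=\{(h,z,\omega)\in\Omega\}.$$

Given $(S_0,S_1)$, the vector $\omega$ is standard Gaussian. Given $S_1$, the residual norm and the regression coefficient are independent, with $z^2\sim\chi^2_{N-k+1}$ and $h\sim\mathcal N(0,(S_1^\top S_1)^{-1})$. Thus $h$, $z$ and $\omega$ are independent.

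For $k\ge2$, the law of $h$ is rotation invariant. Moreover, $\|h\|^2$ is distributed as $\gamma^\top(S_1^\top S_1)^{-1}\gamma$, where $\gamma\sim\mathcal N(0,I_{k-1})$ is independent of $S_1$. The ratio $\|\gamma\|^2/\gamma^\top(S_1^\top S_1)^{-1}\gamma$ is $\chi^2_{N-k+2}$ and is independent of $\gamma$ (Muirhead, 1982, Theorem 3.2.12). So $h$ has the scaled multivariate $t$ law of $\gamma/\chi_{N-k+2}$.

The joint density of $(h,z,\omega)$, also valid for $k=1$, is therefore
$$\hat f_N=\frac{\Gamma(\frac{N+1}2)\,(1+\|h\|^2)^{-(N+1)/2}}{\pi^{(k-1)/2}\,\Gamma(\frac{N-k+2}2)}\cdot\frac{z^{N-k}e^{-z^2/2}}{2^{(N-k-1)/2}\,\Gamma(\frac{N-k+1}2)}\cdot\phi_\perp(\omega).\tag{7}$$

**Step 3: the randomly initialized classifier.** Write $g=g_0e+g_1+g_2$ with $g_1\in V_1$ and $g_2\in V^\perp$. If $\tilde w_s\in\mathcal A_I$, Step 1 gives $\tilde w_s-g=ue-g_1$, where $u>0$ and $u^2+\|g_1\|^2=s$. On the event $\|g_1\|^2<s$, define
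$$u=\sqrt{s-\|g_1\|^2},\qquad h=-g_1/u,\qquad z=g_0+u,\qquad\omega=g_2 .$$
By the optimality condition,
$$\{\tilde w_s\in E\}=\{\|g_1\|^2<s,\ (h,z,\omega)\in\Omega\}.$$
On this event, $k(\tilde w_s)=k$ and $\langle\tilde w_s,\tilde w_s-g\rangle=uz$.

The inverse change of variables is $g_1=-uh$ and $g_0=z-u$, where $u=\sqrt s\,(1+\|h\|^2)^{-1/2}$. The map $h\mapsto g_1$ stretches the $k-2$ tangential directions by $u$ and the radial direction by $u^3/s$. The Jacobian is thus $u^{k+1}/s$. For $k=1$ this equals one, as it should.

Since $g_0^2+\|g_1\|^2=s+z^2-2uz$, the density of $(h,z,\omega)$ on $\{\|g_1\|^2<s\}$ is
$$\tilde f_s=(2\pi)^{-k/2}\,e^{-(s+z^2)/2}\,e^{uz}\,\frac{u^{k+1}}s\,\phi_\perp(\omega).$$

**Step 4: matching the densities.** Multiplication by the Poisson weight cancels $e^{uz}$:
$$\tilde f_s\cdot\mathrm{Poi}(N-k;uz)=\frac{s^{(N-1)/2}e^{-s/2}}{(2\pi)^{k/2}(N-k)!}\,(1+\|h\|^2)^{-(N+1)/2}\,z^{N-k}e^{-z^2/2}\,\phi_\perp(\omega).$$
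Apply the duplication formula $\Gamma(\frac{j+1}2)\Gamma(\frac{j+2}2)=2^{-j}\sqrt\pi\,j!$ to (7), with $j=N-k$. It shows that the right side equals $q_s(N)\hat f_N$. Integrating over $\Omega$ proves part 1.

Now sum part 1 over $N\ge1$. Since $k\ge1$, the Poisson weights sum to one. This gives part 2 for sets that do not contain $0$.

The case $p=n=1$, $a_1=1$, $E=(0,\infty)$ yields $\sum_{N\ge1}q_s(N)=\mathbb P(g+\sqrt s>0)=\Phi(\sqrt s)$. Hence $q_s$ is a probability distribution. Both sides of part 2 are then probability measures that agree away from $0$, so they are equal. ∎

### A.2 Proof of Corollary 3.2

We use two standard forms of Stirling's bound: $\Gamma(x+\frac12)\le\sqrt{2\pi}\,x^xe^{-x}$ for $x>0$, and $j!\ge\sqrt{2\pi j}\,j^je^{-j}$. The first, at $x=N/2$, gives $q_N(N)\ge(4\pi N)^{-1/2}$. Keeping one term in part 2 of Theorem 3.1 proves the first claim.

The second bound gives $\mathrm{Poi}(j;\mu)\le\mathrm{Poi}(j;j)\le(2\pi j)^{-1/2}$ for $j\ge1$. Since $k\le n$, part 1 proves the second claim when $0\notin E$.

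It remains to consider the atom at $0$. If $M$ is positive somewhere and $N>n$, then $S$ is almost surely injective on the span of the data, so $\hat w_N\neq0$. Otherwise both classifiers are identically zero. ∎

### A.3 Proof of Proposition 3.3

Let $A=\{a:\langle a,w\rangle\ge1\text{ for all }w\in\mathcal W\}$. Choose a dense sequence $(a_i)$ in $A$, and put
$$M_n=\min_{i\le n}\langle a_i,\cdot\rangle,\qquad M_\infty=\inf_nM_n.$$
If the segment $[0,w]$ meets $\mathcal W$, then $M_\infty(w)\ge1$. If it does not, strict separation gives $a\in A$ with $\langle a,w\rangle<1$, and so $M_\infty(w)<1$.

It follows that the ray through $w$ meets $\mathcal W$ exactly when $M_\infty(w)>0$, and that it first does so at $w/M_\infty(w)$. Thus the classifiers of Section 3.3 are obtained by solving (1) and (3) for $M_\infty$ and dividing by the optimal value, when that value is positive.

Fix $S$ or $g$. Let $w_n$ be an optimal weight vector for $M_n$, and let $b_n$ be the optimal value. The values $b_n$ decrease to some $b_\infty\ge-\infty$, which bounds $M_\infty$ on the compact feasible set. Every limit point $w$ of $(w_n)$ satisfies $M_j(w)\ge b_\infty$ for all $j$. So $w$ maximizes $M_\infty$, with value $b_\infty$. If $b_\infty>0$, the maximizer is unique by the midpoint argument, and $w_n\to w$.

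Apply part 2 of Theorem 3.1 to a bounded continuous function of $(w_n,b_n)$ that vanishes when $b_n\le0$. By dominated convergence, the identity passes to the law of $(w,b_\infty)$ on $\{b_\infty>0\}$, and hence to $w/b_\infty$. The remaining mass on both sides is at $0$. ∎

## Appendix B. Proofs for Section 4

We use the following bound (Davidson and Szarek, 2001). For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie in
$$\big[\sqrt{n_1}-\sqrt{n_2}-u,\ \ \sqrt{n_1}+\sqrt{n_2}+u\big]\tag{8}$$
with probability at least $1-2e^{-u^2/2}$.

After absorbing $y_i$ into $\xi_i$, we have $a_i=\nu_i(\rho_nt_i,\xi_i)$. Let $\Xi\in\mathbb R^{n\times d}$ have rows $\xi_i$. Write a classifier as $w=(m/\rho_n,\omega)$. If $\omega\ne0$, then
$$\mathrm{Err}(w)=\mathbb E\,\Phi\Big(-\frac{\langle m,t\rangle}{\|\omega\|/\sqrt d}\Big).\tag{9}$$

### B.1 Proof of Theorem 4.1

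**Step 1: properties of $D$.** By (5), homogeneity and compactness, there is $c>0$ such that
$$\mathbb E(b/\nu-\langle m,t\rangle)_+^2\ge c\,(b+\|m\|)^2\qquad\text{for all }b\ge0,\ m\in\mathbb R^J.\tag{10}$$
Since $Q(u)\ge u_+^2$, the same lower bound holds for $D$. The Hessian of $D$ in $m$ is positive definite, because $Q''>0$ and the support of $t$ spans $\mathbb R^J$. Hence $m(b)$ exists, is unique and is smooth. Since $\partial_bD>0$, the function $D(b,m(b))$ increases strictly. It tends to infinity by (10).

**Step 2: the distance from the initialization.** By (8) and the law of large numbers, there is a sequence $\delta_n\to0$ such that, with probability tending to one,

- $\|\Xi\Xi^\top-I\|\le\delta_n$;
- every empirical frequency of $(t,\nu)$ is within $\delta_n$ of its probability.

Condition on such data. Say that an event is *overwhelming* if its probability over $g$ is at least $1-e^{-c'n}$ for some $c'>0$ and all large $n$, uniformly over such data.

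Write $g=(g_1,g_2)\in\mathbb R^J\times\mathbb R^d$, and define
$$D_n(b,m)=\frac1n\min\{\|w-g\|^2:\ w=(m/\rho_n,\omega),\ M(w)\ge b\}.$$
The constraint reads $\Xi(\omega-g_2)\ge\Delta$ coordinatewise, where
$$\Delta_i=b/\nu_i-\langle m,t_i\rangle-\langle\xi_i,g_2\rangle.$$
Every feasible point has $\|\Xi(\omega-g_2)\|\ge\|\Delta_+\|$. Also, $\omega-g_2=\Xi^\top(\Xi\Xi^\top)^{-1}\Delta_+$ is feasible. Therefore
$$D_n(b,m)=\frac1n\|m/\rho_n-g_1\|^2+(1+O(\delta_n))\,\frac{\|\Delta_+\|^2}n.$$

The quantity $\|\Delta_+\|/\sqrt n$ is $O(n^{-1/2})$-Lipschitz in $g_2$ and $O(1)$-Lipschitz in $(b,m)$. Its second moment tends to $\mathbb EQ(b/\nu-\langle m,t\rangle)$. The ratio $\|g_1\|/\sqrt n$ is overwhelmingly smaller than any fixed constant. Gaussian concentration and a finite net now show that, for every compact set and every $\epsilon>0$, the event $\sup|D_n-D|\le\epsilon$ on that set is overwhelming.

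The event $\|\Xi g_2\|\le2\sqrt n$ is also overwhelming. On it, the empirical version of (10) confines all $(b,m)$ with $b\ge0$ and $D_n(b,m)\le N/n$ to a fixed compact set.

**Step 3: locating the solution.** By Step 2, overwhelmingly, every $w$ with $\|w-g\|^2\le N$ and $M(w)\ge0$ satisfies $D(M(w),m)\le\psi+\epsilon$. If $\psi<\psi^*$ and $\epsilon$ is small, there is no such $w$. Then $\tilde w_N=0$.

Suppose $\psi>\psi^*$, and let $b'=b_\psi-\epsilon>0$. Since $D(b',m(b'))<\psi$, the margin $b'$ is overwhelmingly attainable in (3). So the margin and the signal coordinate of $\tilde w_N$ lie in
$$\{(b,m):\ b\ge b_\psi-\epsilon,\ D(b,m)\le\psi+\epsilon\}.$$
As $\epsilon\downarrow0$, these compact sets shrink to the point $(b_\psi,m(b_\psi))$.

Moreover, $\|\omega-g_2\|\le\sqrt N=o(\sqrt d)$. Thus $\|\omega\|/\sqrt d$ is overwhelmingly within $\epsilon$ of one. By (9), the conclusions of the theorem hold for $\tilde w_N$, to any fixed accuracy, with overwhelming probability. Corollary 3.2 transfers them to $\hat w_N$, because $\sqrt{4\pi N}\,e^{-c'n}\to0$. ∎

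### B.2 Proof of Theorem 4.2

Here $\mathcal E(\psi)=\eta+(1-2\eta)\Phi(-m(b_\psi))$, and $b_\psi$ increases from $0$ to $\infty$. It suffices to study $m(b)$.

**Step 1: differentiating the stationarity equation.** Put $u=b-m(b)$ and $v=Hb+m(b)$. The equation $\partial_mD=0$ is
$$\Psi(v)=K\Psi(u).\tag{11}$$
In particular, $m(0)=m_0$ and $v>u$. Let $R(b)=K\Phi(u)/\Phi(v)$, so that $R<K$ and $R(0)=H_*$. Differentiating (11) gives
$$m'=\frac{R-H}{1+R},\qquad u'=\frac{1+H}{1+R},\qquad v'=Ru'.\tag{12}$$

**Step 2: monotonicity of $R$.** Sampford (1953) proves that the normal hazard rate $\phi/(1-\Phi)$ has derivative in $(0,1)$ and is strictly convex. Its derivative at $-x$ is
$$\vartheta(x)=\phi(x)\Psi(x)/\Phi(x)^2.$$
Hence $\vartheta<1$, and $\vartheta$ is strictly decreasing. The bound $\vartheta<1$ says that $\Phi/\Psi$ is strictly decreasing. By (11) and (12),
$$R=\frac{(\Phi/\Psi)(u)}{(\Phi/\Psi)(v)}>1,\qquad(\log R)'=u'\,\frac{\Phi(u)}{\Psi(u)}\,\big(\vartheta(u)-\vartheta(v)\big)>0 .$$
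Since $u'\ge(1+H)/(1+K)$, both $u$ and $v$ tend to infinity. Thus $R$ increases strictly from $H_*$ to $K$.

**Step 3: the three regimes.** By (12), $m'$ has the sign of $R-H$. This gives all the monotonicity claims. Also $m'\to(K-H)/(1+K)$, so $m\to+\infty$ if $H<K$ and $m\to-\infty$ if $H>K$. If $H=K$, then (11) and the identity $\Psi(x)=x+\Psi(-x)$ give
$$(1+K)m=K\Psi(-u)-\Psi(-v)\to0 .$$
Finally, as $\eta\to0$, we have $\Psi(m_0)/\Psi(-m_0)=K\to\infty$. Hence $m_0\to\infty$ and $\mathcal E_0(\eta)\to0$. ∎

## Appendix C. Proof for Section 5

### C.1 The response of one example

Fix $\lambda>0$. For a scale $\nu$ and an offset $o\in\mathbb R$, let $F_\nu(o)$ be the unique solution $\beta$ of
$$\beta\in-\frac\nu\lambda\,\partial\ell\big(\nu(o+\beta)\big).$$
The map $o\mapsto o+F_\nu(o)$ is the proximal map of $\ell(\nu\,\cdot)/\lambda$. Hence $F_\nu(\cdot)$ is nonincreasing and 1-Lipschitz. Write $F_\nu=F_\nu(0)$.

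**Lemma C.1.** *Let $\ell$ be a margin loss.*

1. *We have $F_\nu>0$, and $F_\nu/F_{\nu'}\le\max(\nu/\nu',\nu'/\nu)$ for all $\nu,\nu',\lambda$.*
2. *For every $H>1$ there are $0<\tau_0<\tau_1$, depending only on $\ell$ and $H$, such that*
$$\max(F_{\nu H},F_{\nu/H})\ge\tfrac H2F_\nu\qquad\text{whenever }\nu^2/\lambda\notin[\tau_0,\tau_1].$$

*Proof.* We have $F_\nu=U(\nu^2/\lambda)/\nu$, where $U(\tau)=\arg\min_u\{\tau\ell(u)+u^2/2\}$. Since $\ell(0)>0=\inf\ell$, the right derivative $\ell'(0+)$ is negative, so $U>0$. The relation $U(\tau)/\tau\in-\partial\ell(U(\tau))$ shows that $U$ is nondecreasing and $U(\tau)/\tau$ is nonincreasing. Thus $\nu F_\nu$ is nondecreasing in $\nu$ and $F_\nu/\nu$ is nonincreasing. This proves part 1.

As $\tau\to0$, we have $U(\tau)/\tau\to-\ell'(0+)\in(0,\infty)$. Hence $F_{\nu H}/F_\nu\to H$ as $\nu^2/\lambda\to0$.

For large $\tau$, we claim that $U(H^2\tau)\le2U(\tau)$. This gives $F_{\nu/H}\ge\frac H2F_\nu$ for large $\nu^2/\lambda$. If $\ell$ vanishes somewhere, then $U$ has a finite positive limit and the claim is clear.

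Otherwise $u=U(\tau)\to\infty$. If $U(H^2\tau)>2u$, convexity gives
$$\frac{U(H^2\tau)}{H^2\tau}\le\frac{\ell(3u/2)}{u/2},\qquad\frac{U(\tau)}\tau\ge\frac{\ell(u)-\ell(3u/2)}{u/2}.$$
Dividing yields $2<H^2\ell(3u/2)/(\ell(u)-\ell(3u/2))$. The right side tends to zero, so this fails for large $\tau$. ∎

### C.2 Proof of Theorem 5.1

**Step 1: the mixture.** Choose the constants in the following order:

- $\eta\le\varepsilon/3$ with $\mathcal E_0(\eta)<\varepsilon/2$;
- an integer $J\ge3/\varepsilon$, and $H=8/\eta$;
- $B$ with $B^2>\tau_1/\tau_0$, where $\tau_0,\tau_1$ come from Lemma C.1.

Draw a block $j$ uniformly from $[J]$. With $e_j$ the $j$th coordinate vector, set
$$(t,\nu)=\begin{cases}(e_j,\ B^j)&\text{with probability }1-\eta,\\(-e_j,\ B^jH)&\text{with probability }\eta/2,\\(-e_j,\ B^j/H)&\text{with probability }\eta/2.\end{cases}$$
Condition (5) holds. Take $\rho_n=\kappa/\sqrt n$, where the constant $\kappa\ge1$ is fixed in the next step. Then $r=\kappa^{-2}$.

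**Step 2: the narrow model.** At $b=0$ the scales disappear:
$$D(0,m)=\frac1J\sum_{j=1}^J\big[(1-\eta)Q(-m_j)+\eta Q(m_j)\big]+\kappa^{-2}\|m\|^2 .$$
As $\kappa\to\infty$, its minimizer tends to $(m_0,\dots,m_0)$. Fix $\kappa$ so large that $\mathbb E\Phi(-\langle m(0),t\rangle)<\varepsilon/2$. By continuity, there is $\psi_0>\psi^*$ with $\mathcal E(\psi_0)<\varepsilon$. At $N=\lfloor\psi_0n\rfloor$, Theorem 4.1 gives separability and $\mathrm{Err}(\hat w_N)<\varepsilon$, with probability tending to one.

For a margin loss and separable features, $\hat\theta_\lambda/\|\hat\theta_\lambda\|\to\hat\theta$ as $\lambda\downarrow0$ (Rosset et al., 2003, Theorem 2.1). By (9), the error is scale invariant and is continuous wherever $\omega\neq0$. Appendix B.1 shows that $\hat w_N$ has $\omega\ne0$ with probability tending to one. This proves part 1.

**Step 3: optimality conditions for the wide model.** From now on, $C$ and the constants in $O(\cdot)$ depend only on the mixture. They do not depend on $\lambda$, $n$, $N$, or the number $\delta\in(0,\frac14)$ fixed in Step 5.

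Replace $S$ by $S/\sqrt N$, which only reparametrizes $\lambda$, and put $W=S^\top S$. Let $L=\mathbb R^J\oplus\mathrm{span}\{\xi_i\}$, of dimension at most $n+J$. If $\psi_1$ is large enough in terms of $\delta$, the following hold with probability tending to one:

- (a) $\|\Xi\Xi^\top-I\|\le\delta$, and all empirical frequencies are within $\delta$ of their probabilities;
- (b) $\|P_LWv-v\|\le\delta\|v\|$ for all $v\in L$;
- (c) $\|P_{L^\perp}Wv\|\le3\sqrt{d/N}\,\|v\|$ for all $v\in L$.

Items (a) and (b) follow from (8) and the law of large numbers. For (c), condition on the restriction of $S$ to $L$. On the subspace $SL$, the map $\sqrt N\,P_{L^\perp}S^\top$ is an independent standard Gaussian matrix of size at most $d\times(n+J)$. Its norm is at most $2\sqrt d$ by (8), and $\|Sv\|\le\sqrt2\|v\|$ by (b). In the infinite-width model $W=I$, so (b) and (c) are trivial.

These events do not involve $\lambda$. The rest of the proof is deterministic and applies to every $\lambda>0$.

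Let $X$ have rows $a_i/\nu_i$, so that $\|X\|\le\kappa+2$. The solution $w=(m/\rho_n,\omega)$ of (2) satisfies
$$w=Wv,\qquad v=X^\top\beta\in L,\qquad\beta_i\in-\frac{\nu_i}\lambda\,\partial\ell\big(\nu_i(Xw)_i\big).$$
Write $t_i=\zeta_ie_{j_i}$ with $\zeta_i=\pm1$. Put $\bar\beta=\|\beta\|/\sqrt n$ and $\Delta=\Xi\omega-\beta$. Then $(Xw)_i=\zeta_im_{j_i}+\Delta_i+\beta_i$. By (a) and (b),
$$\beta_i=F_{\nu_i}(\zeta_im_{j_i}+\Delta_i),\qquad\frac{\|\Delta\|}{\sqrt n}\le C\delta\bar\beta,\qquad m_j=\frac{\kappa^2}n\sum_{i:\,j_i=j}\zeta_i\beta_i+O(\delta\bar\beta).\tag{13}$$

**Step 4: a uniform bound on $\bar\beta$.** Let $F_{\min}$ be the smallest value of $F_\nu$ over the scales of the mixture. By Lemma C.1, all these values are at most $CF_{\min}$.

Put $f=(F_{\nu_i})_{i\le n}$ and $G=XWX^\top$, so that $Xw=G\beta$. By (a) and (b), $\frac12I\preceq G\preceq CI$. Monotonicity of $\partial\ell$ gives $\langle\beta-f,\,G\beta-f\rangle\le0$. Hence $\frac12\|\beta\|^2\le(C+1)\|f\|\|\beta\|$, and so
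$$\bar\beta\le CF_{\min}.\tag{14}$$

**Step 5: all but one signal coordinate has the wrong sign.** Since $B^2>\tau_1/\tau_0$, at most one block has $B^{2j}/\lambda\in[\tau_0,\tau_1]$. Let $j$ be any other block. Lemma C.1 and $\eta H=8$ give
$$(1-\eta)F_{B^j}-\frac\eta2\big(F_{B^jH}+F_{B^j/H}\big)\le-F_{B^j}\le-F_{\min}.$$
Because $F_\nu(\cdot)$ is nonincreasing and 1-Lipschitz, every example in block $j$ satisfies
$$\zeta_i\beta_i\le\zeta_iF_{\nu_i}+(-m_j)_++|\Delta_i| .$$
Sum over the block and use (a), (13) and (14):
$$m_j\le-\frac{\kappa^2}JF_{\min}+\kappa^2(-m_j)_++C\delta F_{\min}.$$
Fix $\delta$ so that $C\delta\le\kappa^2/(2J)$. The inequality then forces $m_j<0$, and gives $(1+\kappa^2)m_j\le-\kappa^2F_{\min}/(2J)$. Since $\kappa\ge1$,
$$m_j\le-\frac{F_{\min}}{4J}.$$

**Step 6: the test error.** By (b), (c) and (14),
$$\frac{\|\omega\|}{\sqrt d}\le\Big(\frac2{\sqrt d}+\frac3{\sqrt N}\Big)\|v\|\le C\Big(\sqrt{\frac nd}+\frac1{\sqrt{\psi_1}}\Big)F_{\min}.$$
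Consider a test point with $t=e_j$, where $j$ is one of the blocks in Step 5. Its signed score, divided by $\nu$, is Gaussian with mean $m_j$ and standard deviation $\|\omega\|/\sqrt d$.

Enlarge $\psi_1$ if necessary, so that $\psi_1>\psi_0$ and this score is negative with probability at least $1-\varepsilon/3$ for all large $n$. The choice does not depend on $\lambda$, because $F_{\min}$ cancels. Simultaneously for all $\lambda>0$,
$$\mathrm{Err}(w)\ge(1-\eta)\Big(1-\frac1J\Big)\Big(1-\frac\varepsilon3\Big)\ge1-\varepsilon .$$
This proves part 2. ∎
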